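# Calibrated Empirical Likelihood for Incoherent Fixed Designs up to Half the Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

The chi-squared calibration of empirical likelihood breaks down when the number $p$ of regressors is a fraction of the sample size $n$. We give a replacement for deterministic designs. Suppose that $p/n$ stays in a compact subset of $(0,1/2)$, that the errors are i.i.d. with a smooth symmetric distribution, and that every entry of the hat matrix is within $n^{-3/8-\delta}$ of the corresponding entry of $(p/n)I$. First, we prove that the ordinary, unpenalized empirical likelihood ratio is asymptotically normal, with an explicit mean and variance determined by $n$, $p$ and the error distribution. If the entries are within $n^{-1/2+o(1)}$, as for most Hadamard designs and some explicit trigonometric designs, the error of the normal approximation is at most $n^{-1/2+o(1)}$. Second, we give a calibration computed from the residuals whose coverage tends to the nominal level, whereas that of the chi-squared calibration tends to zero. For such errors the bound $1/2$ cannot be raised.

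**Key words and phrases:** Empirical likelihood; Fixed design; High-dimensional data; Universality; Wilks' phenomenon.

## 1 Introduction

The empirical likelihood (EL) of Owen (1988, 1991) gives confidence regions for regression coefficients without a parametric model for the errors. When the number $p$ of coefficients is fixed, the regions are calibrated by the $\chi_p^2$ limit of the empirical likelihood ratio (ELR).

This calibration deteriorates as $p$ grows with $n$. For i.i.d. observations, Hjort et al. (2009), Chen et al. (2009) and Liu et al. (2013) justified it at rates no faster than $p=o(n^{1/2})$. Shen and Xu (2026) recently reached $p=o\{(n/\log n)^{2/3}\}$. The results of Lahiri and Mukhopadhyay (2012) and Chen et al. (2015) allow $p$ comparable to $n$, but concern modified statistics. For the ordinary ELR, the convex hull obstruction of Tsao (2004) appears only at $p=n/2$.

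Guo et al. (2013) studied the linear model. For a fixed design they gave a normal approximation centred at $p$ when $p=o(n^{1/3})$. In their simulations its coverage fell to 12% at $n=200$, $p=45$. They found a better mean and variance hard to compute, because the estimating functions are not identically distributed, and they left an accurate calibration for fixed designs open.

Related problems have been studied with $p$ proportional to $n$. For Gaussian designs, El Karoui et al. (2013) and Donoho and Montanari (2016) described M-estimators by two scalar equations. Dudeja et al. (2022, 2023) showed that limits of this kind persist for delocalized matrices with random signs, and Gorini et al. (2026) treated iterative methods on some deterministic matrices. Such limits determine a sum of $n$ terms up to $o(n)$, whereas a calibration needs its centre up to $o(\sqrt n)$. For fixed designs, Lei et al. (2018) proved coordinatewise normality of strongly convex M-estimators, without a formula for the variance. Boot and Ligtenberg (2023) treated the quadratic analogue of the ELR under a symmetry assumption.

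In this paper we find the limit distribution of the ELR for deterministic designs with $p/n$ in a compact subset of $(0,1/2)$. The errors must have a smooth symmetric law. The design must be *incoherent*, meaning that its hat matrix is entrywise close to $(p/n)I$. All such designs give the same limit, at the scale of the fluctuations. To our knowledge, this is the first limit law for the ordinary ELR under a deterministic design of proportional dimension.

Section 2 states the limit theorem and the calibration. Section 3 reduces them to three propositions on a fixed point equation. Section 4 gives examples, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2 EL in linear model with fixed design

Consider the model $Y_i=x_i^\top\beta+\epsilon_i$, $1\le i\le n$, with true parameter $\beta_0$. The nonrandom $n\times p$ matrix $X$ with rows $x_i^\top$ has rank $p$ and column space $\mathcal V$. Put
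$$\kappa=p/n,\qquad H=X(X^\top X)^{-1}X^\top,\qquad \mu=\max_{i,j}|(H-\kappa I)_{ij}|.$$
The ELR is
$$l_n(\beta)=-2\sup\Big\{\sum_i\log(nw_i):w_i\ge0,\ \sum_iw_i=1,\ \sum_iw_ix_i(Y_i-x_i^\top\beta)=0\Big\}.$$
By Lagrange duality, $l_n(\beta_0)=2\sum_i\log(1+\epsilon_iu_i)$ whenever
$$u\in\mathcal V,\qquad 1+\epsilon_iu_i>0\ \text{ for all } i,\qquad \Big(\frac{\epsilon_i}{1+\epsilon_iu_i}\Big)_{i\le n}\in\mathcal V^\perp.\tag{2.1}$$

We use the following conditions, in which $\delta>0$ and $\varphi$ do not depend on $n$.

**Condition 1.** $\delta\le\kappa\le1/2-\delta$.

**Condition 2.** $\mu\le n^{-3/8-\delta}$.

**Condition 3.** $\epsilon_i=\varphi(g_i)$, where the $g_i$ are i.i.d. $N(0,1)$. The function $\varphi$ is odd and smooth, $\varphi'>0$, and $|\varphi^{(k)}(x)|\le C_k(1+|x|)^{C_k}(1+|\varphi(x)|)$ for every $k\ge1$.

Condition 2 can be checked from $X$ alone. Under Condition 1 the smallest possible order of $\mu$ is $n^{-1/2}$. Condition 3 is of the type used by Chatterjee (2009) and Lei et al. (2018), but it allows heavy tails. If $f$ is the error density and $\Phi$ the standard normal distribution function, then $\varphi'=\Phi'/(f\circ\varphi)$. Differentiating this identity verifies the condition for the normal, uniform, logistic and all Student $t$ laws.

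The mean and variance come from a scalar problem. Let $z\sim N(0,1)$ be independent of an error $\epsilon$. For $c,s>0$ define
$$M=\max_u\Big\{\log(1+\epsilon u)-\frac{(u-sz)^2}{2c}\Big\}.$$
Let $U$ be the maximizer and $\Psi=\epsilon/(1+\epsilon U)$, so that $U=sz+c\Psi$. By Lemma 1 in the Appendix, the equations
$$\mathrm EU^2=(1-\kappa)s^2,\qquad c^2\,\mathrm E\Psi^2=\kappa s^2\tag{2.2}$$
have a unique solution $(c,s)$. They are the EL analogue of the equations of El Karoui et al. (2013). At this solution put
$$E_\kappa=2\,\mathrm E\log(1+\epsilon U),\qquad V_\kappa=4\operatorname{Var}(M)-\frac{2\kappa s^4}{c^2},\qquad V_\kappa^0=4\,\mathrm E\operatorname{Var}(M\mid\epsilon)-\frac{2\kappa s^4}{c^2}.$$

**Theorem 1.** *Under Conditions 1–3, $E_\kappa-\kappa$, $V_\kappa$ and $V_\kappa^0$ are positive and bounded away from zero. For every $\eta>0$,*
$$\sup_x\Big|\mathrm P\Big\{\frac{l_n(\beta_0)-nE_\kappa}{\sqrt{nV_\kappa}}\le x\Big\}-\Phi(x)\Big|\le Cn^{3/2+\eta}\mu^4\le Cn^{\eta-4\delta},$$
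*where $C$ depends only on $\delta$, $\eta$ and $\varphi$.*

In practice the error law is unknown. Let $\hat E(\beta)$ and $\hat V(\beta)$ be the values of $E_\kappa$ and $V_\kappa^0$ when the law of $\epsilon$ is replaced everywhere, including in (2.2), by the empirical law of the residuals $Y_i-x_i^\top\beta$. They are defined whenever no residual is zero.

**Theorem 2.** *Under Conditions 1–3,*
$$\frac{l_n(\beta_0)-n\hat E(\beta_0)}{\{n\hat V(\beta_0)\}^{1/2}}\xrightarrow{\mathcal L}N(0,1).$$
*Hence the region $\{\beta:l_n(\beta)\le n\hat E(\beta)+\Phi^{-1}(1-\alpha)\{n\hat V(\beta)\}^{1/2}\}$ has asymptotic coverage $1-\alpha$.*

**Remarks.** (1) Since $E_\kappa>\kappa$, any critical value of the form $p+O(\sqrt n)$ gives coverage tending to zero. This includes the $\chi^2_p$ calibration.

(2) The two theorems have different variances. The estimated centre fluctuates on the same scale as $l_n(\beta_0)$ and is correlated with it.

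(3) The bound $1/2$ cannot be raised for any design. If $l_n(\beta_0)<\infty$, then $\mathcal V^\perp$ meets the open orthant containing the error vector. A subspace of dimension $n-p$ meets at most $2\sum_{k<n-p}\binom{n-1}{k}$ open orthants (Cover, 1965). Under Condition 3 all orthants are equally likely, so $\mathrm P\{l_n(\beta_0)<\infty\}\to0$ if $\liminf\kappa>1/2$.

(4) With symmetric errors, an exact test can also be obtained by flipping the signs of the residuals and recomputing the $p$-dimensional optimization many times. Theorem 1 identifies the null law itself, and the critical value in Theorem 2 needs only two scalar equations.

## 3 EL as a fixed point problem

Conditions 1–3 are assumed in this section. Put
$$\sigma=\sqrt{\kappa(1-\kappa)},\qquad a=\sqrt{(1-\kappa)/\kappa}>1,\qquad b=a-1/a,\qquad A=(H-\kappa I)/\sigma.$$
Then $A$ equals $a$ on $\mathcal V$ and $-1/a$ on $\mathcal V^\perp$, and
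$$A^2=I+bA,\qquad \operatorname{tr}A=0,\qquad \max_{i,j}|A_{ij}|\le C\mu.\tag{3.1}$$

Regard $U,\Psi,M$ as functions of $(y,g)$ by setting $z=y$ and $\epsilon=\varphi(g)$. Subscripts $y,g$ denote partial derivatives, and $\langle\cdot\rangle$ denotes the average over independent standard normal $y,g$. Define
$$r(y,g)=(U/a+ac\Psi)/s=(\kappa y+c\Psi/s)/\sigma.$$
We apply these functions coordinatewise to vectors. Since $sy=U-c\Psi$,
$$s\sigma\{r(y,g)-A^{-1}y\}=(I-H)U+cH\Psi.\tag{3.2}$$
Thus every solution of $y=Ar(y,g)$ gives a solution $u=U$ of (2.1). Equations (2.2) give $\langle r_y\rangle=0$ and $\langle r^2\rangle=1$. This normalization is familiar from orthogonal message passing (Ma and Ping, 2017; Dudeja et al., 2023).

We join this equation to a linear one. For $0\le\tau\le1$ let
$$\bar r=\tau r+\lambda_\tau g,\qquad \lambda_\tau=(1-\tau^2+\tau^2\langle gr\rangle^2)^{1/2}-\tau\langle gr\rangle .$$
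Then $\langle\bar r_y\rangle=0$ and $\langle\bar r^2\rangle=1$. Since $\Psi$ has the sign of $g$, we have $\langle gr\rangle>0$, and so $\lambda_\tau=O(1-\tau)$.

Let $\pi$ be a smooth odd function with $\pi(x)=x$ for $|x|\le\log n$, $|\pi|\le2\log n$, $0\le\pi'\le1$, and each derivative bounded uniformly in $n$. The *truncation* of a function $f$ is $f(\pi(y),\pi(g))$. Let $r^\tau$ be the truncation of $\bar r$. For $\tau\le\tau_n=1-n^{-10}$, Lemma 2 gives a unique solution $y=y(g)$ of
$$y=Ar^\tau(y,g).\tag{3.3}$$

We need some notation. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_q$ for the $L^q$ norm. For deterministic $x$, we write $Z\prec x$ or $Z=O_\prec(x)$ if $\|Z\|_q\le C_{q,\eta}n^\eta x$ for all $q<\infty$ and $\eta>0$, uniformly in all indices and parameters. This relation is preserved by products and by maxima over polynomially many indices. It refers to the operator norm for matrices and to the entries for vectors.

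An event is *negligible* if its probability is $O(n^{-k})$ for every $k$. A *test function* is a smooth function which, together with each derivative, has supremum $\prec1$. Finally, put $\rho_n=\mu^2\sqrt n$.

**Proposition 1.** *Uniformly in $\tau\le\tau_n$, we have $\mathrm Ef(y_i,g_i)=\langle f\rangle+O_\prec(\rho_n)$ for every test function $f$. Moreover, $\max_i|y_i|\le\frac12\log n$ outside a negligible event.*

This is not accurate enough for a calibration, since $n\rho_n$ is at least of order $\sqrt n$. The next result shows that the leading errors cancel in the sum.

**Proposition 2.** *Uniformly in $\tau\le\tau_n$, we have $\sum_i\mathrm Ef(y_i,g_i)=n\langle f\rangle+O_\prec(n\rho_n^2)$ for every test function $f$.*

Now take $\tau=\tau_n$. Let $h=\log(1+\epsilon U)$ and $\bar M(g)=\mathrm E\{M\mid\epsilon=\varphi(g)\}$. Let $F$ and $F^0$ be the sums over $i$ of the truncations of $h$ and $h-\bar M$, evaluated at $(y_i,g_i)$.

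**Proposition 3.** *Outside a negligible event, $|l_n(\beta_0)-2F|\le n^{-7}$. The laws of $2(F-\mathrm EF)/\sqrt n$ and $2(F^0-\mathrm EF^0)/\sqrt n$ are within Kolmogorov distance $O_\prec(\rho_n)$ of $N(0,V_\kappa)$ and $N(0,V_\kappa^0)$ respectively. Both variances are bounded away from zero.*

## 4 Examples

In the first three examples $\mu\le n^{-1/2+o(1)}$. Under Conditions 1 and 3, the error in Theorem 1 is therefore at most $n^{-1/2+o(1)}$.

(1) *Trigonometric regression.* Fix integers $1\le j<k/2$ and let $n\equiv1\pmod{2k}$ be prime. Take as frequencies a union of $j$ cosets of the group of $k$th powers modulo $n$. Use the regressors $\cos(2\pi fi/n)$ and $\sin(2\pi fi/n)$ for each pair $\pm f$. Then $H_{ii}=\kappa\to j/k$, and the Gauss sum bound gives $\mu\le jn^{-1/2}$. An intercept may be added.

(2) *Two-level designs.* If $X$ has entries $\pm1$ and orthogonal columns, then $H_{ii}=\kappa$. Condition 2 asks that any two runs differ in $p/2+O(n^{5/8-\delta})$ factors. For any Hadamard matrix, Hoeffding's inequality shows that all but a vanishing fraction of the choices of $p$ columns have $\mu\le C(\log n/n)^{1/2}$.

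(3) *Random design.* If the rows are i.i.d. $N(0,\Sigma)$ with $\Sigma$ nonsingular, then $H$ is a uniformly random projection. Hence $\mu\le C(\log n/n)^{1/2}$ with probability $1-O(n^{-2})$. For errors independent of $X$, both theorems then hold conditionally on $X$. This covers the Gaussian design with $t_5$ errors simulated by Guo et al. (2013).

(4) *One-way layout.* With $k\ge3$ observations in each group, $H_{ii}=\kappa=1/k$, but $\mathrm P\{l_n(\beta_0)<\infty\}=(1-2^{1-k})^p\to0$. So some restriction on the off-diagonal entries is necessary.

## 5 Discussion

We have calibrated the ELR for incoherent fixed designs and smooth symmetric errors when $p/n$ lies in a compact subset of $(0,1/2)$. Propositions 1 and 2 do not use the particular form of the logarithm. They need only the oddness, normalization and smoothness of $r$ and the bounds (A1) below, so they are available for other convex estimation problems of the form (3.3).

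Several questions remain. Symmetry is used essentially in Lemmas 4 and 8, and we make no claim for skewed errors or substantially unequal leverages. The exponent $3/8$ comes from one passage from the Euclidean to the maximum norm, and we do not know whether it is optimal. We have not studied power or finite-sample coverage.

## Appendix: Proofs of Propositions 1, 2 and 3

The continuity argument below follows the pattern of local laws for random matrices (Erdős and Yau, 2017). Here the matrix is deterministic, and the cancellations must come from the errors. Lemmas 1 and 2 are preliminary. Lemmas 3–7 control the derivative of $y(g)$, and Lemma 8 expands the law of one coordinate. For a related convexity approach to the uniqueness in Lemma 1, see Bellec and Koriyama (2023).

Put $D=c\Psi^2/(1+c\Psi^2)$, so that $\partial U/\partial z=s(1-D)$ and $c\,\partial\Psi/\partial z=-sD$.

**Lemma 1.** *Let $0<\kappa<1/2$, and let $\epsilon$ have any law with $\mathrm P(\epsilon=0)=0$ and $\mathrm E\log(1+\epsilon^2)<\infty$. Then (2.2) has a unique solution, and its Jacobian there is nonsingular. The solution is a critical point of $2\mathrm EM+\kappa s^2/c$, with critical value $E_\kappa>\kappa$.*

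*Proof.* Let $\vartheta=\arctan\epsilon$, $j=\cos\vartheta+sz\sin\vartheta$ and $\Lambda=j+(j^2+4c\sin^2\vartheta)^{1/2}$. Solving a quadratic equation gives
$$\Psi=2\sin\vartheta/\Lambda,\qquad \log(1+\epsilon U)=\log(\Lambda/2)+\tfrac12\log(1+\epsilon^2).$$
If $|\sin\vartheta|\le(4+4|sz|)^{-1}$, then $j\ge1/2$. Otherwise both the radicand and $\Lambda$ are at least $C^{-1}(1+|z|)^{-3}$. Hence $\Psi$ and $\log\Lambda$ are smooth in $(z,\vartheta,c,s)$. Their derivatives are polynomially bounded in $z$, locally uniformly in $(c,s)$.

*Existence.* Put $\omega=c/s^2$, $\zeta=c|\Psi|/s$ and $x=z\operatorname{sign}(\epsilon)+1/(s|\epsilon|)$. Then
$$\zeta=\tfrac12(\sqrt{x^2+4\omega}-x),\qquad D=\zeta^2/(\zeta^2+\omega).$$
Gaussian integration by parts gives $c\,\mathrm Ez\Psi=-s\mathrm ED$, so (2.2) is equivalent to $\mathrm E\zeta^2=\mathrm ED=\kappa$. For fixed $\omega\in[0,1]$, $\mathrm E\zeta^2$ increases strictly with $s$ from $0$ to at least $1/2$. So $\mathrm E\zeta^2=\kappa$ defines a continuous function $s(\omega)$. At $\omega=1$ we have $\mathrm ED<\kappa$. As $\omega\downarrow0$, $\mathrm ED\to\mathrm P(x<0)$, which exceeds $\mathrm Ex_-^2=\kappa$ by Mills' inequality. Thus there is a solution, and it has $c<s^2$.

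*Uniqueness.* Any solution satisfies $\mathrm EU\Psi=0$ and $\mathrm EzU=(1-\kappa)s$. For a second solution, the Cauchy–Schwarz inequality gives $c\,\mathrm E\Psi U'=\mathrm EUU'-s\mathrm EzU'\le0$. Likewise $\mathrm E\Psi'U\le0$. Hence
$$0\le\mathrm E(\Psi-\Psi')(U-U')=-\mathrm E\Psi\Psi'(U-U')^2.$$
As $\Psi\Psi'>0$, we get $U=U'$, and so $(c,s)=(c',s')$.

*Jacobian.* Suppose that the variation $\dot s=\alpha s$, $\dot c=(\alpha-\alpha')c$ preserves (2.2) to first order. With $\xi=\alpha U-\alpha'c\Psi$ we have $\dot U=(1-D)\xi$ and $c\dot\Psi=-D\xi$. The linearized equations are $\mathrm E[DU\xi]=0$ and $\mathrm E[(1-D)\Psi\xi]=0$. Subtracting $\alpha'c$ times the second from $\alpha$ times the first gives
$$\alpha^2\mathrm E[DU^2]+\alpha'^2c^2\mathrm E[(1-D)\Psi^2]=0.$$
So $\alpha=\alpha'=0$. In particular, $(c,s)$ is smooth in $\kappa$.

Finally, $M=\log(1+\epsilon U)-c\Psi^2/2$, $\partial_sM=z\Psi$ and $\partial_cM=\Psi^2/2$. These identities give the critical point and its value. It follows that $dE_\kappa/d\kappa=s^2/c>1$. Also $E_\kappa\ge0$ by Jensen's inequality, because $\mathrm E(1+\epsilon U)^{-1}=1-\mathrm EU\Psi=1$. Hence $E_\kappa>\kappa$. ■

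From now on Conditions 1–3 hold and $n$ is large. By the preceding proof, $(c,s)$ stays in a compact subset of $(0,\infty)^2$, and $r,h,M$ have polynomially bounded derivatives in $(y,g)$. Their truncations are therefore test functions. Truncation changes their Gaussian averages, and those of their derivatives, by less than any power of $n$. The function $r$ is odd in $(y,g)$, and
$$\frac1a-r_y=\frac D\sigma\ge\frac{\min(g^2,1)}{C(1+|y|)^C},\qquad a+r_y=\frac{1-D}\sigma\ge\frac1{C(1+|y|)^C}.\tag{A1}$$
The product of these two quantities is $1-br_y-r_y^2$. Thus $\langle r_y^2\rangle\le1-c_0$ for a constant $c_0>0$.

**Lemma 2.** *Let $0\le\tau\le1$, and let $T$ be any diagonal matrix whose $i$th entry is an average of values of $r_y^\tau(\cdot,g_i)$. If $\tau<1$, then $\|(A^{-1}-T)^{-1}\|\le C/(1-\tau)$. Outside a negligible event, $\|(A^{-1}-T)^{-1}\|\le(\log n)^C$ for all such $\tau$ and $T$. Equation (3.3) has a solution, which for $\tau<1$ is unique, smooth in $(g,\tau)$ and odd in $g$.*

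*Proof.* For $x_1\in\mathcal V$ and $x_2\in\mathcal V^\perp$,
$$(x_1-x_2)^\top(A^{-1}-T)(x_1+x_2)=x_1^\top(a^{-1}-T)x_1+x_2^\top(a+T)x_2.$$
Since $-\tau a\le T\le\tau/a$, the first bound follows.

For the second we use Theorem 1.1 of Tropp (2008). Let $N$ be symmetric with zero diagonal, and let $P$ project on a set containing each coordinate independently with probability $p_0$. For $q=2\log n$, that theorem gives
$$\big\|\,\|PNP\|\,\big\|_q\le C\big\{q\max_{i,j}|N_{ij}|+(\sqrt{p_0q}+p_0)\|N\|\big\}.$$
Apply it to the off-diagonal part of $A$ and the set $\{i:|g_i|\le(\log n)^{-2}\}$. The right side is $o(1)$. By Markov's inequality, $\|PHP\|\le3/4$ outside a negligible event. Then $|(I-P)x_1|^2\ge|x_1|^2/4$, and (A1) gives the second bound.

Since $r^\tau$ is bounded, Brouwer's theorem gives a solution. The first bound, applied to difference quotients, gives uniqueness and hence oddness. Smoothness follows from the implicit function theorem. ■

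We next recall four facts of Gaussian analysis. Let $G,G'$ be independent standard Gaussian vectors, let $G^t=tG+\sqrt{1-t^2}\,G'$, and let $\mathrm E'$ denote expectation over $G'$. For a function $f$ and a vector field $v$, put
$$\xi(f)=\int_0^1\mathrm E'(\nabla f)(G^t)\,dt,\qquad \nabla^*v=G\cdot v-\operatorname{div}v.$$
The constants below do not depend on the dimension.

**(G1)** We have $f-\mathrm Ef=\nabla^*\xi(f)$ and $\operatorname{Cov}(f,\tilde f)=\mathrm E\,\xi(f)\cdot\nabla\tilde f$. Also $\frac d{dt}\mathrm Ef(G^t)\tilde f(G)=\mathrm E(\nabla f)(G^t)\cdot\nabla\tilde f(G)$.

**(G2)** For $q\ge2$, $\|\nabla^*v\|_q\le C_q\big\||v|+\|\nabla v\|_{\rm HS}\big\|_q$, where HS denotes the Hilbert–Schmidt norm.

**(G3)** For vector-valued $f$, any norm $|\cdot|_*$ and $q\ge1$, $\big\||f-\mathrm Ef|_*\big\|_q\le2\big\||G'\cdot\nabla f|_*\big\|_q$. In particular, $\|f-\mathrm Ef\|_q\le C_q\||\nabla f|\|_q$ for scalar $f$. By Minkowski's inequality, for $q\ge4$,
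$$\Big\|\Big\{\sum_j(f_j-\mathrm Ef_j)^4\Big\}^{1/4}\Big\|_q\le C_q\Big\|\Big\{\sum_j|\nabla f_j|^4\Big\}^{1/4}\Big\|_q.$$

**(G4)** Let $f=(f_1,\dots,f_k)$ be centred, let $Z\sim N(0,\Sigma)$, and put $\varepsilon=\sum_{i,j}\mathrm E|\xi(f_i)\cdot\nabla f_j-\Sigma_{ij}|$. Then $|\mathrm E\phi(f)-\mathrm E\phi(Z)|\le\varepsilon\max_{i,j}\sup|\partial_{ij}\phi|$ for smooth $\phi$. For $k=1$ the Kolmogorov distance is at most $C\varepsilon/\Sigma$.

For (G1) and (G4), see Nourdin and Peccati (2012, Chapters 2, 5 and 6). Fact (G2) is Meyer's inequality (Nualart, 2006, Section 1.5), and (G3) is Theorem 2.2 of Pisier (1986).

We write $\circ$ for the entrywise product, and $N^\circ$ for $N$ with its diagonal removed. Vectors are identified with diagonal matrices where convenient. The letter $L$ denotes a nonnegative random variable with $L\prec1$, which may change from line to line.

Fix $\tau\le\tau_n$, and let $r_i,T_i,B_i$ be the values of $r^\tau,r^\tau_y,r^\tau_g$ at $(y_i,g_i)$. Differentiating (3.3) gives
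$$\nabla y=RB,\qquad R=(A^{-1}-T)^{-1},\qquad \|R\|\prec1.$$

A *copy* of $g$ is a vector $\sum_lc_lG_l$, where the $G_l$ are independent $N(0,I_n)$ vectors, $c_l\ge0$ and $\sum_l c_l^2=1$. Two copies have a correlation $t\in[0,1]$. Only a bounded number of copies will occur, and gradients are taken in all the $G_l$. Primes denote quantities computed from a second copy. A *word* is a matrix of one of the two types
$$R\qquad\text{or}\qquad W=R'\Delta R,\quad \Delta=B'B.$$
The transpose of a word is a word.

A vector $\omega$ is *local* if $\omega_k$ is a test function of the $k$th coordinates of the copies of $(y,g)$. The function may depend on $k$. We call $\omega$ even or odd according to its parity under a simultaneous change of all signs. Odd quantities have mean zero. Words, $T$ and $B$ are even.

For a directional derivative $\partial$,
$$\partial R=R(\partial T)R,\qquad \partial W=R'(\partial T')W+R'(\partial\Delta)R+W(\partial T)R.\tag{A2}$$
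So the derivative of a word is a sum of terms $N_1(\partial\tilde\omega)N_2$. Here $\tilde\omega$ is even and local, and at least one of the words $N_1,N_2$ has type $R$.

The Jacobian of a local vector is a sum over copies of matrices $\omega_yRB+\omega_g$. Hence $\|\nabla\omega\|\le L$, and derivatives of words in unit directions have Hilbert–Schmidt norm at most $L$. By (A2), $\sum_k\zeta_k\nabla^2\omega_k$ is a sum of a bounded number of matrices $J_1^\top\operatorname{diag}(\tilde\zeta)J_2$ with $\|J_i\|\le L$ and $|\tilde\zeta|\le L|\zeta|$. Its Hilbert–Schmidt norm is thus at most $L|\zeta|$. For a smooth random vector $\zeta$, (G1) and (G2) now give
$$\sum_k(\omega_k-\mathrm E\omega_k)\zeta_k=\mathcal D+\sum_k\xi(\omega_k)\cdot\nabla\zeta_k,\qquad \|\mathcal D\|_q\le C_q\big\|L(|\zeta|+\|\nabla\zeta\|_{\rm HS})\big\|_q,\tag{A3}$$
where $\mathcal D=\nabla^*\sum_k\zeta_k\xi(\omega_k)$.

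Put $\Gamma(\omega,\tilde\omega)_{kl}=\xi(\omega_k)\cdot\nabla\tilde\omega_l$. Multiplying the two Jacobians shows that
$$\Gamma(\omega,\tilde\omega)\ \text{is an average of bounded sums of matrices }\alpha N\tilde\alpha.\tag{A4}$$
Here $N$ is a word or $I$, and $\alpha,\tilde\alpha$ are local, with parities opposite to those of $\omega,\tilde\omega$ respectively. The average is $\int_0^1\mathrm E'(\cdot)\,dt$, and it introduces new copies. By Jensen's inequality it suffices to bound each term in the enlarged family of copies. We therefore omit these averages from the notation.

For a pair of copies define
$$\Theta=\max_k\Big\{\Big(\sum_lR_{kl}^4\Big)^{1/2}+\Big(\sum_{l\ne k}W_{kl}^4\Big)^{1/2}\Big\},\qquad \theta=\sup_{0\le t\le1}\|\Theta\|_4.$$
With more copies, $\Theta$ means the maximum over ordered pairs. Put $d_k=\mathrm ER_{kk}$, $w_k=\mathrm EW_{kk}$ and
$$\rho=\mu+\theta+\max_k\big(|d_k|+|\mathrm ET_k|+|\mathrm Ey_k^2-1|\big).$$
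Then $\rho\prec1$ and $d_k^2\le\theta$. Our aim is to prove $\rho\prec\rho_n$. We write $O_*(x)$ for a variable whose $L^q$ norm is $\prec x$ for every $q<4$. Multiplication by $L$ preserves this property.

**Lemma 3.** *Let $\hat W_k=W_{kk}(1-R_{kk}T_k-R'_{kk}T'_k)$. Then $|\nabla R_{kk}|+|\nabla\hat W_k|\le L\Theta$, and*
$$R_{kk}=d_k+O_*(\theta),\qquad W_{kk}=(\mathrm E\hat W_k)(1+d_kT_k+d_kT_k')+O_*(\theta).$$
*Consequently, up to $O_*(\theta)$, the diagonal of a word is even and local. The diagonal of $\Gamma(\omega,\tilde\omega)$ is likewise local, with the parity of $\omega\tilde\omega$.*

*Proof.* Apply (A2). In $\partial\hat W_k$ the terms $W_{kk}R_{kk}\partial T_k$ and $W_{kk}R'_{kk}\partial T'_k$ cancel. Therefore $\partial R_{kk}$ and $\partial\hat W_k$ are combinations, with coefficients bounded by $L$, of terms
$$\sum_{l\ne k}(N_1)_{kl}(N_2)_{lk}\,\partial\tilde\omega_l\qquad\text{and}\qquad R_{kk}R'_{kk}\,\partial\tilde\omega_k,\tag{A5}$$
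where the two copies in the last expression may coincide. This gives the gradient bound. Now use (G3) and
$$|W_{kk}-\hat W_k(1+R_{kk}T_k+R'_{kk}T'_k)|\le L(R_{kk}^2+R_{kk}'^2).\tag{A6}$$
■

The next lemma is the main cancellation. A matrix $(N\circ\tilde N)^\circ$ need not have small operator norm, but it is small on odd local vectors.

**Lemma 4.** *For words $N,\tilde N$, an odd local vector $o$ and a deterministic unit vector $x$,*
$$\big\|\,|x^\top\operatorname{diag}(o)(N\circ\tilde N)^\circ|\,\big\|_2\prec\theta.$$

*Proof.* Apply (A3) to the $l$th component, with $\zeta_k=x_kN_{kl}\tilde N_{kl}1_{k\ne l}$. For each $k$ we have $\sum_{l\ne k}N_{kl}^2\tilde N_{kl}^2\le\Theta^2$. Each term of (A2) contributes to $\sum_{l\ne k}N_{kl}^2|\nabla\tilde N_{kl}|^2$ at most
$$L\sum_{l\ne k}\sum_jN_{kl}^2(N_1)_{kj}^2(N_2)_{jl}^2\le L\Theta^2.$$
Here we used the Cauchy–Schwarz inequality for $j=k$, and $\|N_2\circ N_2\|\le\|N_2\|^2$ for $j\ne k$. The same holds with $N$ and $\tilde N$ exchanged. Thus the terms $\mathcal D$ in (A3) satisfy $\sum_l\mathrm E\mathcal D_l^2\prec\theta^2$.

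Up to this exchange, the remaining terms of (A3) are
$$x^\top\big[N^\circ\circ\{(\Gamma\circ N_1)N_2\}\big],\qquad \Gamma=\Gamma(o,\tilde\omega).$$
By (A4), the rows of $(\Gamma\circ N_1)^\circ N_2$ have norm at most $L\Theta$. The operator norm of an entrywise product is at most the largest row norm of one factor times the largest column norm of the other. So the off-diagonal part of $\Gamma\circ N_1$ contributes at most $L\Theta$.

The diagonal part contributes $x^\top\operatorname{diag}\{\Gamma_{kk}(N_1)_{kk}\}(N\circ N_2)^\circ$. By Lemma 3, up to $O_*(\theta)$ this is again an expression of the original form. There are two cases.

- If $N_1$ has type $W$, the pair $(N,N_2)$ has one word of type $W$ fewer than $(N,\tilde N)$.
- If $N_1$ has type $R$, that number does not increase, and $x_k$ is multiplied by $d_k$.

After four rounds, every remaining term has at least two factors $d_k$. Since $d_k^2\le\theta$, such a term is at most $L\theta$. ■

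**Lemma 5.** *Put $m_k=\mathrm ET_k+d_k\operatorname{Var}(T_k)$, so that $m_k\prec\rho$. There is a deterministic vector $\nu=\nu(t)$ such that*
$$(A^{-1}-m)\mathrm ER=I+O_\prec(\theta),\qquad (A^{-1}-m)\mathrm EW=\nu\,\mathrm ER+O_\prec(\theta),\tag{A7}$$
$$\nu_k=\mathrm E[B_kB'_k]+w_k\mathrm E[T_kT'_k]+O_\prec(\rho).\tag{A8}$$

*Proof.* Let $\omega$ be even and local. By (G1) and (A2), $\mathrm E[(\omega-\mathrm E\omega)N]$ is the sum of the terms $\mathrm E[\{\Gamma(\omega,\tilde\omega)\circ N_1\}N_2]$. The factors $\alpha$ in (A4) are odd. Testing against deterministic unit vectors and using Lemma 4, we see that the off-diagonal part of $\Gamma\circ N_1$ contributes $O_\prec(\theta)$. Lemma 3 handles the diagonal part, and we obtain
$$\mathrm E[\omega R]=(\mathrm E\omega)\mathrm ER+d\,\mathrm E[\gamma_1R]+O_\prec(\theta),$$
$$\mathrm E[\omega W]=(\mathrm E\omega)\mathrm EW+d\,\mathrm E[\gamma_2W]+\mathrm E[\gamma_3R]+O_\prec(\theta).$$
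The $\gamma_j$ are even and local. By (G1), the means of their $k$th coordinates are respectively
$$\operatorname{Cov}(\omega_k,T_k)+O_\prec(\theta),\qquad \operatorname{Cov}(\omega_k,T'_k)+O_\prec(\theta),\qquad w_k\operatorname{Cov}(\omega_k,T_k)+O_\prec(\rho).$$

Substitute these formulas into themselves, and discard the terms with two factors $d$, which are $O_\prec(\theta)$. The first becomes
$$\mathrm E[\omega R]=\operatorname{diag}\{\mathrm E\omega_k+d_k\operatorname{Cov}(\omega_k,T_k)\}\,\mathrm ER+O_\prec(\theta).$$
The second, with $\omega=T'$, becomes $\mathrm E[T'W]=m\mathrm EW+\tilde\nu\mathrm ER+O_\prec(\theta)$, where $\tilde\nu_k=w_k\mathrm E[T_kT'_k]+O_\prec(\rho)$. It remains to take expectations in $A^{-1}R=I+TR$ and $A^{-1}W=T'W+\Delta R$. ■

Let $S=A\circ A$. Its entries are nonnegative, and its row sums are $1+O(\mu)$ by (3.1).

Let $\langle\cdot\rangle_{q,t}$ denote the average over independent standard normal pairs $(y,y')$ and $(g,g')$ with correlations $q$ and $t$. Put $K(q,t)=\langle\bar r\bar r'\rangle_{q,t}$. By Mehler's formula, $K$ is a power series with nonnegative coefficients, with $K(0,0)=0$ and $K(1,1)=1$. On $[0,1]^2$,
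$$0\le K_q=\langle\bar r_y\bar r'_y\rangle_{q,t}\le1-c_0,\qquad K_t=\langle\bar r_g\bar r'_g\rangle_{q,t}.$$
So $q=K(q,t)$ has a unique solution $q(t)\in[0,1]$. It is continuously differentiable, with $q(0)=0$ and $q(1)=1$.

**Lemma 6.** *For two copies with correlation $t$ and any test function $f$,*
$$\mathrm Ef(y_k,g_k,y'_k,g'_k)=\langle f\rangle_{q(t),t}+O_\prec(\rho).$$
*Moreover, $\mathrm EW=\nu_*(t)(I+bA)+O_\prec(\rho)$ for a bounded scalar $\nu_*(t)$.*

*Proof.* Let $q_k=\min(1,\mathrm Ey_ky'_k)\in[0,1]$, and apply (G4) to $(y_k,g_k,y'_k,g'_k)$. The products $\xi(\cdot)\cdot\nabla(\cdot)$ are averages of constants and of multiples of $W_{kk}=w_k+O_*(\rho)$ and $R_{kk}B_k=O_*(\rho)$. Their means are the covariances. This proves the first assertion with $q_k$ in place of $q(t)$.

By (A7), $\mathrm EW=A\nu A+O_\prec(\rho)$, so $w=S\nu+O_\prec(\rho)$. By (G1) and (A8),
$$\frac d{dt}\mathrm Ey_ky'_k=w_k,\qquad \frac d{dt}\mathrm Er_kr'_k=\mathrm E[T_kT'_kW_{kk}+B_kB'_k]+O_\prec(\rho)=\nu_k+O_\prec(\rho).$$
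Both expectations vanish at $t=0$. Integrating gives $q_k=\sum_jS_{kj}K(q_j,t)+O_\prec(\rho)$. The right side is a contraction in the maximum norm, so $q_k=q(t)+O_\prec(\rho)$.

Now (A8) reads $\nu_k=K_t+K_q(S\nu)_k+O_\prec(\rho)$, with the derivatives taken at $(q(t),t)$. By contraction again, $\nu_k=K_t/(1-K_q)+O_\prec(\rho)$. The second assertion follows from (3.1). ■

**Lemma 7.** *We have $\Theta\prec\mu+\rho^2$. All entries of $R$, $W^\circ$ and $W-\mathrm EW$ are $O_\prec(\rho)$.*

*Proof.* Write $R=A+A(\mathrm ET)R+A(T-\mathrm ET)R$. Apply (A3) to the $(i,j)$ entry of the last term, with $\zeta_k=A_{ik}R_{kj}$. Here $|\zeta|\le L\mu$ and
$$\|\nabla\zeta\|_{\rm HS}^2\le L\mu^2\sum_{k,l}R_{kl}^2R_{lj}^2\le L\mu^2.$$
Hence, with $\Gamma=\Gamma(T,T)$ and $Z=A(\Gamma\circ R)$,
$$R_{ij}=O_\prec(\mu)+\{A(\mathrm ET)R+ZR\}_{ij}.$$

By Lemmas 3 and 4, the $i$th row of $Z$ satisfies $\||Z_i|\|_2\prec\rho$. This row is the diagonal of $\Gamma^\top\operatorname{diag}(A_i)R$. Derivatives of $\Gamma$ and $R$ in unit directions have Hilbert–Schmidt norm at most $L$, so the gradient of $|Z_i|$ is at most $L\mu$. By (G3), $|Z_i|\prec\rho$.

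Thus $R$ is the sum of a matrix with entries $O_\prec(\mu)$ and a matrix with row norms $O_\prec(\rho)$. Since $\|R\|\prec1$, this gives
$$R_{ij}\prec\rho,\qquad \Theta_R:=\max_i\Big(\sum_jR_{ij}^4\Big)^{1/2}\prec\mu+\rho^2.$$

By Lemma 6, the same two bounds hold for $(\mathrm EW)^\circ$. By (A2), $|\nabla W_{ij}|^2$ is at most $L$ times a sum of terms $\{(N_1\circ N_1)(N_2\circ N_2)\}_{ij}$. One of $N_1,N_2$ has type $R$, so each term is $O_\prec(\rho^2)$. As a vector indexed by $j$, each term has norm at most $L\Theta_R$. This follows from $\|N_2\circ N_2\|\le L$ if $N_1$ has type $R$, and from the triangle inequality if $N_2$ has type $R$. The last two inequalities in (G3) complete the proof. ■

**Lemma 8.** *There are numbers $e_i\prec\rho$ such that, for every test function $f$,*
$$\mathrm Ef(y_i,g_i)=\langle f\rangle+\langle f_y(e_iy+d_i\bar r)\rangle+O_\prec(\rho^2).\tag{A9}$$
*Also $\mathrm Ey_i^2=1+2e_i+O_\prec(\rho^2)$ and $\mathrm Ey_ir_i=m_i+d_i+O_\prec(\rho^2)$. For every local vector $\omega$,*
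$$\operatorname{Cov}(\omega_i,R_{ii})\prec\rho^2,\qquad \operatorname{Cov}(\omega_i,\hat W_i)\prec\rho^2.\tag{A10}$$

*Proof.* We first show that, for an odd local vector $o$ and any three words,
$$\sum_{k\ne i}o_kN_{ik}\tilde N_{ik}\check N_{ik}\prec\rho^2.\tag{A11}$$
We use induction on the number of words of type $W$. The sum is odd, so by (G3) it suffices to bound its gradient. Differentiating $o$ gives $O_\prec(\rho^2)$ by Lemma 7. Differentiating a word, say $\check N$, gives terms
$$\sum_l(N_1)_{il}(N_2\zeta)_l\nabla\tilde\omega_l,\qquad \zeta_k=o_kN_{ik}\tilde N_{ik}1_{k\ne i},\qquad |\zeta|\prec\rho.$$
The part with $l\ne i$ has norm $O_\prec(\rho^2)$. So does the part with $l=i$ if $N_1$ has type $R$. Otherwise $\check N$ has type $W$ and $N_2$ has type $R$. Then $(N_2\zeta)_i$ is a sum of the form (A11) with fewer words of type $W$. This proves (A11).

By (G1), (A4) and (A5), the covariances in (A10) are means of sums (A11) multiplied by variables bounded by $L$, up to $O_\prec(\rho^2)$. The required odd factor is $\tilde\alpha$, since $\tilde\omega$ is even. This proves (A10).

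Define $1+2e_i=\int_0^1\mathrm E\hat W_i\,dt$. Since $\int_0^1w_i\,dt=\mathrm Ey_i^2$, we have $e_i\prec\rho$. Below, $f$ is a test function or $f=y$, evaluated at $(y_i,g_i)$. By (G1),
$$\mathrm E[(y_i-d_ir_i)f]=\int_0^1\mathrm E\big[f_y(1-d_iT'_i)W_{ii}+f_gB'_i(R'_{ii}-d_i)\big]dt+O_\prec(\rho^2).$$
By (A6), and because $\hat W_i-\mathrm E\hat W_i\prec\rho$,
$$(1-d_iT'_i)W_{ii}=\hat W_i+(\mathrm E\hat W_i)\{R_{ii}T_i+(R'_{ii}-d_i)T'_i\}+O_\prec(\rho^2).$$
Applying (A10) gives the first identity below. Integration by parts in $g_i$ and (A10) give the second.
$$\begin{aligned}\mathrm E[y_if]&=(1+2e_i)\mathrm Ef_y+d_i\mathrm E[r_if+T_if_y]+O_\prec(\rho^2),\\ \mathrm E[g_if]&=\mathrm Ef_g+d_i\mathrm E[B_if_y]+O_\prec(\rho^2).\end{aligned}\tag{A12}$$
Lemma 6 gives $\mathrm Er_i^2=1+O_\prec(\rho)$. Taking $f=r^\tau$ and then $f=y$ in the first identity proves the formulas for $\mathrm Ey_ir_i$ and $\mathrm Ey_i^2$.

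For (A9), let $\mathcal N=y\partial_y+g\partial_g-\partial_y^2-\partial_g^2$ and $\phi=\int_0^\infty e^{-u\mathcal N}(f-\langle f\rangle)\,du$. Then $\mathcal N\phi=f-\langle f\rangle$, and $\phi_y,\phi_g$ are test functions by Mehler's formula. Apply the two identities (A12) to $\phi_y$ and $\phi_g$ respectively, and use Lemma 6 in the terms multiplied by $e_i$ or $d_i$. This gives
$$\mathrm Ef-\langle f\rangle=2e_i\langle\phi_{yy}\rangle+d_i\langle\bar r\phi_y+\bar r_y\phi_{yy}+\bar r_g\phi_{yg}\rangle+O_\prec(\rho^2).$$
Now $f_y=(\mathcal N+1)\phi_y$ and $f_{yy}=(\mathcal N+2)\phi_{yy}$. After integration by parts, the two terms are $e_i\langle yf_y\rangle$ and $d_i\langle\bar rf_y\rangle$. ■

**Proof of Proposition 1**

Put $v_i=(\mathrm Er_i^2-1)/2$ and $\mathbf x_i=(e_i,d_i)^\top$. By (A9), integration by parts and $\langle\bar r_y\rangle=0$,
$$\begin{pmatrix}m_i\\v_i\end{pmatrix}=\mathbf T\mathbf x_i+O_\prec(\rho^2),\qquad \mathbf T=\begin{pmatrix}\langle\bar r_yy^2\rangle&\langle\bar r_yy\bar r\rangle\\ \langle\bar r_yy\bar r\rangle&\langle\bar r_y\bar r^2\rangle\end{pmatrix}.\tag{A13}$$

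Write $\approx$ for equality up to $O_\prec(\mu+\rho^2)$. By Lemma 7, $\theta\approx0$. The first identity in (A7) gives $\mathrm ER\approx A+AmA$, and hence $d\approx Sm$.

Integrate the second identity in (A7) over $t$. With $\bar\nu=\int_0^1\nu\,dt$, we get
$$\mathrm Eyy^\top=\int_0^1\mathrm EW\,dt\approx(A+AmA)\bar\nu(A+AmA).$$
Since $(r_i)_i=A^{-1}y$, multiplying on both sides by $A^{-1}$ and taking diagonals gives $\bar\nu_i\approx1+2v_i$. Therefore
$$\mathrm Eyy^\top\approx A^2+2AvA+AmA^2+A^2mA.$$
By (3.1), its diagonal gives $e\approx Sv+bSm\approx Sv+bd$. Together with (A13), these relations say that
$$\mathbf J\mathbf x_i\approx\sum_jS_{ij}\mathbf T\mathbf x_j,\qquad \mathbf J=\begin{pmatrix}0&1\\1&-b\end{pmatrix}.\tag{A14}$$

We show that this linear system is stable. Since $H\circ H$ is positive semidefinite, the spectrum of $S$ lies within $O(\mu)$ of $[-a^{-2},1]$. The functions $y$ and $\bar r$ are orthonormal, and $-a<\bar r_y<1/a$. So the spectrum of $\mathbf T$ lies in $(-a,1/a)$, and the same holds for $\lambda\mathbf T$ whenever $-a^{-2}\le\lambda\le1$. The eigenvalues of $\mathbf J$ are $1/a$ and $-a$. By Weyl's inequality, $\mathbf J-\lambda\mathbf T$ has one positive and one negative eigenvalue. By compactness in $(\kappa,\tau,\lambda)$,
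$$\|(\mathbf J-\lambda\mathbf T)^{-1}\|\le C\quad\text{for }\lambda\text{ in a fixed neighbourhood of }[-a^{-2},1].\tag{A15}$$

Diagonalizing $S$ in (A14) gives $(\sum_i|\mathbf x_i|^2)^{1/2}\prec\sqrt n(\mu+\rho^2)$. The rows of $S$ have norm at most $C\mu$, so (A14) then gives $\max_i|\mathbf x_i|\prec\mu\sqrt n(\mu+\rho^2)$. By Lemmas 7 and 8, every term in the definition of $\rho$ obeys this bound. Thus, for each $\eta>0$ and uniformly in $\tau$,
$$\rho\le C_\eta n^\eta\mu\sqrt n\,(\mu+\rho^2).\tag{A16}$$

For fixed $n$, $\rho$ is continuous in $\tau\in[0,\tau_n]$. At $\tau=0$ we have $R=A$, and $W=A^2$ outside a negligible event, so $\rho\le C\mu$. For small $\eta$, (A16) and Condition 2 exclude the value $\rho=n^{-1/4}$. Hence $\rho<n^{-1/4}$ for all $\tau$. Since $\mu\sqrt n\le n^{1/8}$, the quadratic term in (A16) can be absorbed, and $\rho\prec\rho_n$. Lemma 6 now gives the first assertion.

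By Lemma 7, $\xi(y_i)\cdot\nabla y_i=1+O_\prec(\rho_n)$. This variable is polynomially bounded, and it is at most $2$ outside a negligible event. For fixed $k>0$, take $f=\exp\{k\min(y_i,\log n)\}$ in (G1). We get $\mathrm E[y_if]\le2k\mathrm Ef+1$, which implies $\mathrm Ef\le C_k$. Thus $\mathrm P(y_i>\frac12\log n)\le C_kn^{-k/2}$. Symmetry and a union bound finish the proof. ■

**Proof of Proposition 2**

We use two exact identities. From $R=A+RTA$, $\operatorname{tr}A=0$ and $AR=I+bR+TR$, we obtain
$$\sum_iR_{ii}(1-bT_i-T_i^2)=\sum_iT_i.$$
Taking expectations and using (A10) gives $\sum_id_i=\sum_im_i+O_\prec(n\rho^2)$.

Next, (3.1) and (3.3) give $\sum_iy_i^2=\sum_ir_i^2+b\sum_iy_ir_i$. By Lemma 8 and the preceding relation,
$$\sum_ie_i=\sum_iv_i+b\sum_id_i+O_\prec(n\rho^2).$$

By (A13), these two relations say that $(\mathbf J-\mathbf T)\sum_i\mathbf x_i\prec n\rho^2$. By (A15), $\sum_i\mathbf x_i\prec n\rho^2$. Summing (A9) over $i$ proves the proposition. ■

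**Proof of Proposition 3**

Work first on the event where the second bound of Lemma 2 holds and all $|y_i|,|g_i|$ are at most $\frac12\log n$. Its complement is negligible. Let $y^*$ solve (3.3) with $\tau=1$. Since $\sup|r^{\tau_n}-r^1|\prec n^{-10}$, Lemma 2 applied to difference quotients gives $|y-y^*|\le n^{-9}$. The truncation is therefore inactive at $(y^*,g)$. By (3.2) and (2.1), $l_n(\beta_0)=2\sum_ih(y_i^*,g_i)$, which proves the first assertion.

On the same event, $\nabla F=BRh_y+h_g$. Up to errors of Euclidean norm $O(n^{-8})$,
$$h_y=s\sigma(a+T)\Psi,\qquad B=c\Psi_g/(s\sigma),\qquad A^{-1}\Psi=-a\Psi,$$
where the last relation follows from (3.2). Up to $O(n^{-7})$ we thus have $Rh_y=-s\sigma\Psi$ and $\nabla F=h_g-c\Psi\Psi_g=M_g$. Off the event, the gradient is polynomially bounded. So $|\nabla F-\chi|\prec n^{-7}$, where $\chi$ is the local vector given by the truncation of $M_g$.

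For two copies, $\sum_i\chi_i\chi'_i$ has gradient of norm $O_\prec(\sqrt n)$. By (G3) and Lemma 6,
$$n^{-1}\xi(F)\cdot\nabla F=\mathcal I+O_\prec(\rho_n),\qquad \mathcal I=\int_0^1\langle M_gM'_g\rangle_{q(t),t}\,dt.$$
Here $q(t)$ may be taken at $\tau=1$, since this changes it by $O(n^{-10})$. By Mehler's formula, $\mathcal I>0$, because $M_{gy}=s\Psi_g$ is not identically zero. By continuity in $\kappa$, $\mathcal I$ is bounded away from zero. Now (G4) gives the normal approximation, with variance $4\mathcal I$. Integrating over correlated copies in this way is familiar from spin glasses (Chen et al., 2017).

It remains to compute $\mathcal I$. We have $M_y=s\Psi$ and $c\Psi/s=\sigma r-\kappa y$. At $q=q(t)$, $\langle rr'\rangle_{q,t}=q$ and $\langle ry'\rangle_{q,t}=0$. Hence $\langle M_yM'_y\rangle_{q,t}=\kappa s^4q/c^2$, and
$$\frac d{dt}\langle MM'\rangle_{q(t),t}=\langle M_gM'_g\rangle_{q(t),t}+\frac{\kappa s^4}{c^2}\,q(t)\frac{dq}{dt}.$$
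Integrating over $[0,1]$ gives $\mathcal I=\operatorname{Var}(M)-\kappa s^4/(2c^2)=V_\kappa/4$.

For $F^0$, replace $M$ by $M-\bar M$ throughout. This leaves $M_y$ unchanged, and $\operatorname{Var}(M-\bar M)=\mathrm E\operatorname{Var}(M\mid\epsilon)$. ■

**Proof of Theorems 1 and 2**

By Proposition 2, $2\mathrm EF=nE_\kappa+O_\prec(n\rho_n^2)$. By Proposition 3, the Kolmogorov distance in Theorem 1 is
$$O_\prec(\rho_n+\sqrt n\rho_n^2)=O_\prec(n^{3/2}\mu^4).$$
The lower bounds follow from Lemma 1, continuity in $\kappa$, and Proposition 3. This proves Theorem 1.

After averaging over $z$, the empirical versions of (2.2) at $\beta_0$ are averages of bounded functions of the $\epsilon_i$. These functions have locally bounded derivatives in $(c,s)$, uniformly in $\epsilon_i$. The population Jacobian is nonsingular, so with probability tending to one there is a root within $O_p(n^{-1/2})$ of $(c,s)$. By Lemma 1 it is the only root.

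The empirical version of $2\mathrm EM+\kappa s^2/c$ is stationary at this root and has a locally bounded Hessian. Therefore
$$n\hat E(\beta_0)=2\sum_i\bar M(g_i)+n\kappa s^2/c+O_p(1).$$
Since $2\langle h-\bar M\rangle=\kappa s^2/c$, Propositions 2 and 3 give
$$l_n(\beta_0)-n\hat E(\beta_0)=2(F^0-\mathrm EF^0)+o_p(\sqrt n).$$
Finally, the formulas in the proof of Lemma 1 show that $\operatorname{Var}(M\mid\epsilon)$ is bounded and locally Lipschitz in $(c,s)$, uniformly in $\epsilon$. Hence $\hat V(\beta_0)-V_\kappa^0=o_p(1)$, and Theorem 2 follows from Proposition 3. ■
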